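# A square-root law for positive realizations with coprime pole angles near the unit circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum dimension of a positive Markov realization depends only on the poles. For a family of systems with rational pole angles, Taghavian and Sjölund bounded it by the product $M$ of the angle denominators. We ask how far this bound can be lowered when every positive realization is allowed. We assume that the angle denominators are pairwise coprime and that the pole magnitudes are close enough to one, but not all equal to one. Then the Markov form needs exactly $M$ states, and some system with these poles needs more than $\sqrt M$ states in any form. Conversely, every externally positive system with these poles has a positive realization with $M^{1/2+o(1)}$ states, provided the largest angle denominator is $M^{o(1)}$. We also find the exact minimal dimension for a family of fifth-order systems.

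## I. Introduction

A positive realization of a transfer function is a state-space model with non-negative matrices. Such models are needed whenever the states measure amounts that cannot be negative. Their existence is well understood [2], but their minimum dimension $N^\star$ is known only in special cases [3]. Deciding whether $N^\star$ is at most a given number is hard for the existential theory of the reals [4].

Taghavian and Sjölund [1] showed that the problem becomes a linear program for realizations in Markov form, which correspond to recurrences with non-negative coefficients [5]. When the pole angles are $2\pi l_k/m_k$ and satisfy a divisibility condition, they obtained a Markov realization of dimension $M=\prod_k m_k$. For third-order systems with large enough complex poles, they proved that no positive realization is smaller.

This product bound holds for every numerator and stays finite as the poles approach the unit circle. The additive bounds of [8], [9] need extra conditions, such as small residues. The algorithm of [7] removes these conditions by adding delay states, whose number can grow without limit near the unit circle.

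In this paper, we study the best dimension that can be guaranteed for all numerators. We take pairwise coprime $m_k$ and magnitudes above a threshold $r_0<1$ that depends on the angles. In this setting we prove the following.

1. The minimal Markov dimension is exactly $M$.
2. If some pole is strictly inside the unit circle, then $N^\star>\sqrt M$ for some numerator.
3. Every externally positive system has $N^\star\le m^{3/2}M^{1/2+o(1)}$, where $m=\max_k m_k$.

The third statement is our main result. Together with the second, it shows that the optimal exponent is $1/2$ when $m=M^{o(1)}$. We make no such claim for magnitudes below $r_0$.

The lower bound uses a late zero of the impulse response, an idea due to Nagy and Matolcsi [6]. The construction starts from a folklore automaton that rejects only the length $T$ and has $O(\sqrt T)$ states, using two cycles of coprime lengths [10]. That automaton only has to reproduce a zero pattern. A realization must reproduce every Markov parameter, so all the extra eigenvalues of the cycles must cancel. Our main technical step achieves this cancellation with non-negative weights. We also use a decomposition that is known, in an integer version, for Hilbert series [11], [12].

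Section II fixes the setting, and Section III proves the lower bounds. Section IV develops two-cycle realizations, which give the main theorem in Section V. Fifth-order systems are treated in Section VI, and Section VII concludes.

## Notation

Sequences are indexed by $\mathbb N_0=\{0,1,\dots\}$ unless stated otherwise. The shift is $(Su)(t)=u(t+1)$, and the generating function of $u$ is $\hat u(w)=\sum_{t\ge0}u(t)w^t$. Inequalities between matrices or sequences hold entry by entry, and $\|\cdot\|$ is the sum of the absolute values of the entries. The all-ones vector is $\mathbf 1$. The bracket $[a\nmid s]$ equals $1$ if $a$ does not divide $s$, and $0$ otherwise.

## II. Preliminaries

Let $H(z)=\sum_{t\ge0}h(t)z^{-t-1}$ be a real rational transfer function. It is *externally positive* if $h\ge0$. A positive realization is a triple $A,B,C\ge0$ with $h(t)=CA^tB$, and $N^\star(H)$ is the least dimension of such a triple. We view $A$ as a weighted directed graph and call a walk *accepting* if it starts in the support of $B$ and ends in the support of $C$. Then $h(t)$ is the total weight of the accepting walks of length $t$.

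Let $D$ be a real monic polynomial with $D(1)=0$ and all roots in the closed unit disc. Let $\mathcal X(D)$ be the set of externally positive $H$ whose reduced denominator is $D$. By [1, Section III], these systems have a positive Markov realization of dimension $N$ exactly when $D$ divides a polynomial
$$z^N-c_1z^{N-1}-\dots-c_N,\qquad c_1,\dots,c_N\ge0. \tag{1}$$
The least such $N$ is denoted by $N_{\rm Mar}(D)$. We compare it with the worst-case dimension
$$N_{\rm wc}(D)=\sup_{H\in\mathcal X(D)}N^\star(H)\le N_{\rm Mar}(D),$$
which is the best possible bound on $N^\star$ in terms of the poles.

### A. Systems with coprime pole angles

**Assumption 1.** The integers $m_1,\dots,m_K\ge2$ are pairwise coprime, $\omega_k$ is a primitive $m_k$-th root of unity, and $r\in(0,1]^K$. The polynomial $D_r$ has the simple roots
$$1,\qquad r_k\omega_k^{\pm1}\quad(1\le k\le K),$$
and no others. If $m_k=2$, the index $k$ contributes the single root $-r_k$.

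We write
$$M=\prod_k m_k,\qquad \Sigma=\sum_k m_k,\qquad m=\max_k m_k,$$
and let $\nu\ge K$ be the number of distinct primes dividing $M$. A *splitting* $M=ab$ is obtained by dividing the $m_k$ into two groups and taking the product of each group. Every splitting satisfies $\gcd(a,b)=1$ and $\Sigma\le a+b$.

Theorem 1 of [1] gives $N_{\rm Mar}\le M$ whenever, with the poles sorted by decreasing magnitude, no $m_k$ divides the product of its predecessors. Assumption 1 implies this condition.

## III. Lower bounds

We first limit the gain over the Markov form for general poles. The second half of the proof is the known argument for a late zero [6], [10], included for completeness.

**Theorem 1.** *If $N_{\rm Mar}(D)<\infty$ and $D$ has a root $p$ with $0<|p|<1$, then*
$$N_{\rm wc}(D)>\sqrt{N_{\rm Mar}(D)}.$$

*Proof.* Put $T=N_{\rm Mar}(D)-1$. We first find $H\in\mathcal X(D)$ whose impulse response vanishes at $T$ and nowhere else.

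Let $V$ be the real solution space of $D(S)h=0$, and let $v_t\in V^*$ be evaluation at $t$. Each $v_t$ takes the value $1$ on the constant sequence $1$. The $v_t$ are distinct because the powers $p^t$ are distinct.

By (1), $T+1$ is the least $N$ with $v_N\in\operatorname{conv}(v_0,\dots,v_{N-1})$. Hence the polytope $\operatorname{conv}(v_0,\dots,v_T)$ contains every $v_t$ and has $v_T$ as a vertex. It follows that
$$\{h\in V:\ h(T)=0,\ h(t)>0\text{ for }t<T\}$$
is a non-empty open subset of the hyperplane $\ker v_T$, and that its members are positive for all $t>T$.

Zero-pole cancellations occur on finitely many proper shift-invariant subspaces of $V$. None of them is $\ker v_T$, since $h(T+1)>0$ on the set above. We can therefore choose $h$ in this set with no cancellation.

Suppose $h$ has a positive realization of dimension $d$. There is an accepting walk of length $T+d!$, and it contains a simple cycle $\Gamma$ of some length $L\le d$. Take a shortest accepting walk that meets $\Gamma$ and has length congruent to $T$ modulo $L$. Label each position on this walk by its state and its time modulo $L$.

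The labels before the first visit to $\Gamma$ are distinct, since otherwise the walk could be shortened. The same holds for the labels from that visit onward. The walk thus has at most $(d-L)L+dL\le d^2$ positions. If $T\ge d^2-1$, inserting copies of $\Gamma$ gives an accepting walk of length $T$, contrary to $h(T)=0$. Hence $T+1<d^2$. ∎

The next lemma evaluates the Markov dimension near the unit circle. For $K=1$ it recovers the third-order result of [1, Section V].

**Lemma 1.** *Under Assumption 1, if $r$ is close enough to $\mathbf 1$, then $N_{\rm Mar}(D_r)=M$, and $N^\star(H)\ge\Sigma$ for every $H\in\mathcal X(D_r)$.*

*Proof.* Put $T=M-1$. The sequence
$$h(t)=\sum_{k=1}^K\left(1-r_k^{\,t-T}\operatorname{Re}\omega_k^{\,t-T}\right) \tag{2}$$
solves $D_r(S)h=0$ and vanishes at $T$. It is positive for $0\le t<T$ when $r=\mathbf 1$, and hence when $r$ is close to $\mathbf 1$. A multiple (1) of $D_r$ has $\sum_jc_j=1$. If its degree were at most $T$, we would get $h(T)=\sum_jc_jh(T-j)>0$. Thus $N_{\rm Mar}(D_r)=M$.

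The second claim is a standard Perron–Frobenius argument. Suppose that $N^\star(H)=d<\Sigma$ along a sequence $r\to\mathbf 1$. In a minimal positive realization, every state lies on an accepting walk. Since $h$ is bounded, so are the powers of $A$.

Replace $A$ by the direct sum of its irreducible diagonal blocks, and give each block constant row sums by a diagonal similarity. This produces a substochastic matrix with the same spectrum. A limit of these matrices is a $d\times d$ substochastic matrix with eigenvalues $\omega_1,\dots,\omega_K$.

Each $\omega_k$ belongs to an irreducible block of the limit whose period is a multiple of $m_k$. The size of a block is at least its period, and hence at least the product of the $m_k$ assigned to it. This product is at least their sum, so $d\ge\Sigma$, a contradiction. ∎

Consequently, no bound on $N^\star$ that depends only on the angles in Assumption 1 can be $\sqrt M$ or smaller.

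## IV. Positive two-cycle realizations

A *positive trajectory* of size $I$ is a sequence $\phi(x)=F^x\phi(0)$ in $\mathbb R^I$ with $F\ge0$ and $\phi(0)\ge0$. Let $\phi,\psi$ be positive trajectories and let $a,b$ be positive integers. We denote by $\mathcal K_{a,b}(\phi,\psi)$ the cone of sequences whose generating functions are non-negative combinations of
$$
\begin{aligned}
&w^j\hat\phi_i(w^a), && 0\le j<a,\\
&w^j\hat\psi_l(w^b), && 0\le j<b,\\
&w^j\hat\phi_i(w^a)\hat\psi_l(w^b), && 1\le j<a+b.
\end{aligned}\tag{3}
$$

**Lemma 2.** *Let $\phi$ and $\psi$ have sizes $I$ and $I'$.*

(a) *Every sequence in $\mathcal K_{a,b}(\phi,\psi)$ has a positive realization of dimension $Ia+I'b$.*

(b) *The cone $\mathcal K_{a,b}(\phi,\psi)$ is invariant under $S$.*

(c) *If $\tau\mapsto h(t_0+d\tau)$ lies in $\mathcal K_{a,b}(\phi,\psi)$ for each $0\le t_0<d$, then $h\in\mathcal K_{da,db}(\phi,\psi)$.*

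*Proof.* (a) Arrange $a$ groups of $I$ states in a cycle. Each group is copied to the next, except that the last group is mapped to group $0$ by $F$. Place the input vector $\phi(0)$ on group $0$. The walks from the input to state $i$ of group $j$ have generating function $w^j\hat\phi_i(w^a)$.

Transposing the same construction for $(\psi,b)$ gives a second block. In it, the walks from state $l$ of group $j'$ to the output have generating function $w^{j'}\hat\psi_l(w^b)$.

The three types in (3) now come from an output weight on the first block, an input weight on the second block, and an edge from the first block to the second. Such an edge gives the exponent $j+j'+1$. Every accepting walk uses exactly one added weight, so the contributions add.

(b) Shifting lowers $j$ by one. At the lower ends of the three ranges, substitute
$$\hat\phi(w^a)=\phi(0)+w^aF\hat\phi(w^a)$$
or its analogue for $\psi$. All the resulting terms are of the types in (3).

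(c) Replace $w$ by $w^d$ in (3) and multiply by $w^{t_0}$. The exponents $t_0+dj$ lie in the required ranges. ∎

In the rest of this section, $a$ and $b$ are coprime and $M=ab$. We call the residue classes modulo $a$ *rows*, and those modulo $b$ *columns*. Every row meets every column.

Let $\mathcal L$ be the space of sequences $\kappa t+P(t)+Q(t)$, where $P$ has period $a$ and $Q$ has period $b$. We call $\kappa$ the *slope*. By a dimension count, $\mathcal L$ is the kernel of $(S^a-1)(S^b-1)$.

For $\varrho=1$ and integer sequences, a decomposition of the following kind appears in [11], [12].

**Lemma 3.** *Let $0<\varrho\le1$, $h\ge0$ and $(S^a-1)(S^b-\varrho^b)h=0$. Then $h\in\mathcal K_{a,b}(\phi,\psi)$ for the scalar trajectories $\phi(x)=1$ and $\psi(y)=\varrho^{by}$. In particular, $h$ has a positive realization of dimension $a+b$.*

*Proof.* On each row, subtract the minimum of $h$. Then, on each column, subtract $\varrho^t$ times the minimum of $\varrho^{-t}h(t)$. The subtracted terms are of the first two types in (3).

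We check that these minima are attained. If $\varrho=1$, this follows from $h(t+M)\ge h(t)$. If $\varrho<1$, write $h=P+\varrho^tQ$, where $P\ge0$ has period $a$ and $Q$ has period $b$. When $Q\ge0$, the lemma is immediate. Otherwise $h$ falls below its limit on every row, so the row minima are attained. After they are subtracted, $P$ is strictly positive. Then $\varrho^{-t}h(t)\to\infty$, and the column minima are attained too.

We may thus assume that every row and every column contains a zero of $h$. The sequence $u=(S^a-1)h$ satisfies $u(t+b)=\varrho^bu(t)$, so it has constant sign on each column. It is non-negative at the zeros of $h$, and hence everywhere. Therefore $h$ is non-decreasing along rows, which forces $h(t)=0$ for $t<a$. The same argument for $(S^b-\varrho^b)h$ gives $h(t)=0$ for $t<b$.

Finally, $(1-w^a)(1-\varrho^bw^b)\hat h(w)$ is a polynomial of degree less than $a+b$. By the zeros just found, it equals $\sum_{j=1}^{a+b-1}h(j)w^j$. Thus $\hat h$ is a non-negative combination of terms of the third type. ∎

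To handle other pole magnitudes, we must realize small convex perturbations of sequences in $\mathcal L$ without disturbing a zero. This uses an auxiliary eigenvalue $\sigma\in(0,1)$.

Let $\mathcal V$ be the space of two-sided sequences annihilated by $(S-\sigma)^3(S-1)$, with the coordinates
$$c_l(u)=\big((S-\sigma)^lu\big)(0),\qquad l=0,1,2,3.$$
From now on, $\psi=(\psi_0,\dots,\psi_3)$ is the basis dual to these coordinates. We have $c_l(Su)=\sigma c_l(u)+c_{l+1}(u)$ for $l\le2$, and $c_3(Su)=c_3(u)$. Hence $\psi$ is a positive trajectory of size $4$ on $\mathbb N_0$. The constant sequence $1$ has the strictly positive coordinates $(1-\sigma)^l$.

**Lemma 4.** *There are $\sigma\in(0,1)$ and $\theta:\mathbb Z\to\mathbb R$, depending only on $a$, such that:*

(a) *$\theta(0)=0$, and $\theta(y)>0$ for $-a<y<0$;*

(b) *the sequence $y-\theta(y)$ lies in $\mathcal V$;*

(c) *the sequence $\gamma(y)=\theta(y+1)-\theta(y+1-a)$ lies in $\mathcal V$ and has four strictly positive coordinates.*

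*Proof.* For $0<\sigma\le1$, let $\theta_\sigma$ be the two-sided solution of $(S-\sigma)^3(S-1)^2\theta_\sigma=0$ that agrees with $y^2(y+a)^2$ at $y=0,\dots,4$. Each of its values is continuous in $\sigma$. Define $\gamma_\sigma$ from $\theta_\sigma$ as in (c).

For $\sigma=1$ we have $\theta_1(y)=y^2(y+a)^2$ and $\gamma_1(y)=4a(y+1)^3$. The four numbers $((S-1)^l\gamma_1)(0)$ are $4a$, $28a$, $48a$ and $24a$. Fix $\sigma<1$ so close to $1$ that the strict inequalities in (a) and (c) hold for $\theta_\sigma$.

Write $\theta_\sigma(y)=\kappa y+u(y)$ with $u\in\mathcal V$. Then $\gamma_\sigma\in\mathcal V$ and $c_3(\gamma_\sigma)=(1-\sigma)^3\kappa a$, so $\kappa>0$. Take $\theta=\theta_\sigma/\kappa$. ∎

For an integer $s>-M$, define $\xi,\eta\in(-M,0]$ by
$$a\mid\xi,\quad \xi\equiv s\pmod b,\qquad b\mid\eta,\quad\eta\equiv s\pmod a .$$
Then $R(s)=(s-\xi-\eta)/M$ is a non-negative integer. The solutions of $X+Y=s+M$, with $X$ a positive multiple of $a$ and $Y$ a positive multiple of $b$, are
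$$(X,Y)=\big(\xi+iM,\ \eta+(R(s)+1-i)M\big),\qquad 1\le i\le R(s). \tag{4}$$
This count is Popoviciu's formula [13]. Put
$$\beta(s)=[a\nmid s]+[b\nmid s]+R(s).$$
Then $\beta(0)=0$, and $t\mapsto\beta(t-T)$ lies in $\mathcal L$ for every integer $0\le T<M$.

The following lemma is the central step. It realizes a convex function with a double zero at $T$, after a correction that also vanishes at $T$.

For a $p\times p$ matrix $G\ge0$, let $\phi^G(x)$ consist of the constant $1$ and the entries of $U(x)=\int_0^{ax}e^{G\tau}d\tau$. Since $U(x+1)=U(1)+e^{aG}U(x)$, this is a positive trajectory of size $p^2+1$.

**Lemma 5.** *There are $\varepsilon_0,C_0>0$, depending only on $a,b,p$, with the following property. Let $G\ge0$ have $\|G\|\le\varepsilon_0$, let $v\ge0$, and define $\rho:\mathbb R\to\mathbb R$ by*
$$\rho(0)=\rho'(0)=0,\qquad \rho''(s)=\mathbf 1^Te^{Gs}v.$$
*Then, for every integer $0\le T<M$, the sequence*
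$$t\mapsto\rho(t-T)+C_0\|v\|\,\beta(t-T)$$
*lies in $\mathcal K_{a,b}(\phi^G,\psi)$.*

*Proof.* By Lemma 2(b), it suffices to take $T=M-1$. Write $s=t-T$. For $Y\in b\mathbb Z$, define
$$\chi(Y)=Y-b\,\theta(Y/b),\qquad \Psi(X,Y)=\rho(X)+\rho'(X)\chi(Y),$$
$$\Delta(X,Y)=\Psi(X,Y-M)-\Psi(X-M,Y).$$
The sum of $\Delta$ over the pairs (4) telescopes to $\Psi(s-\eta,\eta)-\Psi(\xi,s-\xi)$. Hence
$$\rho(s)=\big(\rho(s)-\Psi(s-\eta,\eta)\big)+\Psi(\xi,s-\xi)+\sum_{(X,Y)}\Delta(X,Y). \tag{5}$$
We match the three terms in (5) with the three terms of $\beta$ and the three types in (3).

Let $u(s)=\int_0^se^{G\tau}v\,d\tau$, so that $\rho'=\mathbf 1^Tu$. Each sequence $x\mapsto u_i(ax)$ is a non-negative combination of components of $\phi^G$. The identity $u(ax+\tau)=u(\tau)+e^{G\tau}u(ax)$ gives, for $|\tau|\le M$ and $\|G\|\le1$,
$$\rho'(ax+\tau)=O(\|v\|)+\sum_{i=1}^p\big(1+O(\|G\|)\big)u_i(ax). \tag{6}$$
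Here and below, the $O$-terms are numbers independent of $x$, and the implied constants depend only on $a,b,p$.

*First term.* Fix a row $s=s_0+ax$, $x\ge0$, with $-M<s_0\le a-M$. The number $\eta$ is constant on this row. If $a\mid s$, then $\eta=0$ and the term vanishes. Otherwise it equals
$$\int_{s_0-\eta}^{s_0}\rho'(ax+\tau)\,d\tau-\rho'(ax+s_0-\eta)\chi(\eta).$$
By (6), this is
$$O(\|v\|)+\sum_i\big(b\,\theta(\eta/b)+O(\|G\|)\big)u_i(ax).$$
For small $\varepsilon_0$, the coefficients of the $u_i$ are positive by Lemma 4(a). For large $C_0$, adding $C_0\|v\|[a\nmid s]$ therefore gives a non-negative combination of terms of the first type.

*Second term.* Fix a column $s=s_0+by$, $y\ge0$, with $-M<s_0\le b-M$. The term equals $\rho(\xi)+\rho'(\xi)\chi(s-\xi)$, where $\xi$ is constant. It vanishes if $b\mid s$, because then $\xi=0$. Otherwise, as a sequence in $y$, it lies in $\mathcal V$ by Lemma 4(b) and has coordinates $O(\|v\|)$. The constant $1$ has strictly positive coordinates. Hence, for large $C_0$, adding $C_0\|v\|[b\nmid s]$ gives a non-negative combination of terms of the second type.

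*Third term.* Write $X=a(x+1)$ and $Y=b(y+1)$ with $x,y\ge0$. Then
$$\Delta(X,Y)=\int_{a-M}^{a}\rho'(ax+\tau)\,d\tau+\rho'(X)\chi(Y-M)-\rho'(X-M)\chi(Y).$$
Since $M+\chi(Y-M)-\chi(Y)=b\gamma(y)$, equation (6) yields
$$\Delta(X,Y)=\Delta_0(y)+\sum_iu_i(ax)\big(b\gamma(y)+\Delta_i(y)\big).$$
Here $\Delta_0\in\mathcal V$ has coordinates $O(\|v\|)$, and $\Delta_1,\dots,\Delta_p\in\mathcal V$ have coordinates $O(\|G\|)$.

By Lemma 4(c), for small $\varepsilon_0$ and large $C_0$, the function $\Delta+C_0\|v\|$ is a non-negative combination of the products $\phi_i^G(x)\psi_l(y)$. The pairs (4) are exactly those with $t=a+b-1+ax+by$. Summing over them gives terms of the third type with $j=a+b-1$, and the added constants contribute $C_0\|v\|R(s)$. ∎

In the next lemma, all the data except $a,b,p,f,T$ vary along a sequence. We omit its index, and "eventually" refers to this sequence.

**Lemma 6.** *Let $g=\ell+\mu$, where $\ell\in\mathcal L$ and $\mu''(t)=\mathbf 1^Te^{Gt}v$, with $G,v\ge0$ of size $p$ both tending to zero. Suppose $g$ converges pointwise to some $f\in\mathcal L$ with positive slope. Suppose also that, for some integer $0\le T<M$, we have $f(t)>0$ for all $t\ne T$, and $g(T)\ge0$ eventually. Then $g\in\mathcal K_{a,b}(\phi^G,\psi)$ eventually.*

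*Proof.* Lemma 5 eventually applies to
$$\rho(s)=\mu(T+s)-\mu(T)-\mu'(T)s,$$
with the vector $\tilde v=e^{TG}v\to0$. The remainder
$$\tilde\ell(t)=g(t)-\rho(t-T)-C_0\|\tilde v\|\beta(t-T)$$
lies in $\mathcal L$, converges pointwise to $f$, and satisfies $\tilde\ell(T)=g(T)$. Eventually it has positive slope and is non-negative on $[0,M)$. It is then non-negative everywhere.

Apply Lemma 3 to $\tilde\ell$ with $\varrho=1$. The constant $1$ is a component of $\phi^G$ and a non-negative combination of the $\psi_l$. Hence $\tilde\ell$ lies in $\mathcal K_{a,b}(\phi^G,\psi)$, and so does $g$. ∎

## V. Systems that admit square-root realizations

Lemma 6 allows the limit to have one zero. A general numerator can lead to several zeros, which we will separate by downsampling. The following lemma keeps the cost of this step small.

**Lemma 7.** *Under Assumption 1, let $Z\subset\mathbb Z$ be finite. Suppose that the function $t\mapsto t$ agrees on $Z$ with a linear combination of $1$ and the functions $\omega_k^{\pm t}$. Then $|Z|\le16^\nu$.*

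*Proof.* Assume $Z\neq\emptyset$. Let $\mathcal E$ be the complex space of functions on $Z$ spanned by $1$ and the $\omega_k^{\pm t}$. It contains $t$ and has dimension at most $2K+1$. The linear system
$$t=x_0+\sum_{k=1}^K\big(x_k\omega_k^t+y_k\omega_k^{-t}\big),\qquad t\in Z, \tag{7}$$
is solvable, so it has a solution in the field $\mathbb Q(\omega_1,\dots,\omega_K)$. Renumber so that $(x_k,y_k)\ne(0,0)$ exactly for $1\le k\le K'$. By (7), an element of $Z$ is determined by its residues modulo $m_1,\dots,m_{K'}$.

Let $k\le K'$, and let $u\ge1$ be coprime to $m_k$. Because the $m_j$ are pairwise coprime, the field has an automorphism $\pi$ that sends $\omega_k$ to $\omega_k^u$ and fixes the other $\omega_j$. Applying $\pi$ to (7) shows that
$$F_{k,u}(t)=\pi(x_k)\omega_k^{ut}+\pi(y_k)\omega_k^{-ut}$$
belongs to $\mathcal E$.

Let $\mathcal E_k$ consist of the functions in $\mathcal E$ that depend only on the residues modulo $m_1,\dots,m_k$. In particular, $\mathcal E_0$ consists of the constants. Put $d_k=\dim\mathcal E_k-\dim\mathcal E_{k-1}$, so that $\sum_kd_k\le2K$.

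Let $\nu_k$ be the number of primes dividing $m_k$. Since the $i$-th prime is at most $2^i$, there are $d_k+1$ positive integers $u\le2^{\nu_k+d_k}$ coprime to $m_k$, counting $u=1$. The corresponding functions $F_{k,u}$ lie in $\mathcal E_k$, so a non-trivial combination of them lies in $\mathcal E_{k-1}$.

This combination has the form $L(\omega_k^t)$, where $L$ is a Laurent polynomial with exponents of absolute value at most $2^{\nu_k+d_k}$. Different $u$ contribute different monomials, so $L$ is not constant. Hence $L$ takes each value at most $2^{1+\nu_k+d_k}$ times.

Once the residues of $t\in Z$ modulo $m_1,\dots,m_{k-1}$ are fixed, the value $L(\omega_k^t)$ is fixed. At most $2^{1+\nu_k+d_k}$ residues modulo $m_k$ are then possible. Multiplying over $k$ gives $|Z|\le2^{K+\nu+2K}\le16^\nu$. ∎

We can now state the main result. Put
$$J=\{k:\ r_k>\min_jr_j\},\qquad\Lambda=1+\sum_{k\in J}m_k .$$
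Note that $\Lambda=1$ when all the $r_k$ are equal.

**Theorem 2.** *Under Assumption 1, there is $r_0<1$, depending only on $\omega_1,\dots,\omega_K$, such that the following statements hold for all $r\in[r_0,1]^K$.*

(a) *$N_{\rm Mar}(D_r)=M$, and $N^\star(H)\ge\Sigma$ for every $H\in\mathcal X(D_r)$.*

(b) *If $r=\mathbf 1$, then $N_{\rm wc}(D_r)=\Sigma$.*

(c) *If $r\ne\mathbf 1$, then for every splitting $M=ab$,*
$$\sqrt M<N_{\rm wc}(D_r)\le2^{12\nu}\,\Lambda\,(a+b)\log_2M. \tag{8}$$

*Proof.* Part (a) is Lemma 1, and Theorem 1 then gives the lower bound in (8). We prove the upper bounds in four steps.

*Step 1: the lower envelope.* Let $H\in\mathcal X(D_r)$. Its impulse response is a constant plus damped sinusoids. Subtracting from each sinusoid its minimum over the integers gives
$$h(t)=E(t)+\sum_kr_k^tP_k^\circ(t),\qquad E(t)=\alpha_0-\sum_k\alpha_kr_k^t. \tag{9}$$
Here $\alpha_k>0$, and $P_k^\circ$ is a real combination of $1$ and $\omega_k^{\pm t}$ with minimum zero. By the Chinese remainder theorem, the $P_k^\circ$ have a common zero in $[0,M)$. Since $E$ is non-decreasing, $E(M-1)\ge0$.

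The product of $r_k^t$ and a non-negative sequence of period $m_k$ is realized by one cycle of $m_k$ states. If $r=\mathbf 1$, then $E$ is a non-negative constant, which can be added to $P_1^\circ$. This proves (b).

Now let $r\ne\mathbf 1$. If $E(0)\ge0$, then $E(t)=E(0)+\sum_k\alpha_k(1-r_k^t)$ is realized by an integrator fed by $K$ first-order systems. Hence $N^\star(H)\le\Sigma+K+1\le2(a+b)$, which is within the bound.

There are finitely many splittings, so fix one and suppose that no $r_0$ works for it. Then there is a sequence of systems with $r\to\mathbf 1$, $r\ne\mathbf 1$ and $E(0)<0$ that all exceed the upper bound in (8). Passing to a subsequence, we may assume that $J$ is fixed.

*Step 2: the limit.* Write
$$r_k=e^{-\epsilon_k},\qquad\epsilon=\max_k\epsilon_k,\qquad\lambda_k=\epsilon-\epsilon_k\ge0.$$
Scale $h$ so that $E'(0)=\sum_k\alpha_k\epsilon_k=1$. Then $e^{-\epsilon t}\le E'(t)\le1$ for real $t\ge0$. In particular, $c=-E(0)$ lies in $(0,M-1]$.

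Put $P_k=\min(P_k^\circ,2M)$. The excess $\sum_kr_k^t(P_k^\circ-P_k)$ is realized with $\Sigma$ states. Multiplying a sequence by $e^{\epsilon t}$ does not change its realization dimension, so it remains to realize
$$g(t)=\mu(t)+\sum_ke^{\lambda_kt}P_k(t),\qquad\mu(t)=e^{\epsilon t}E(t).$$

We have $g\ge0$ once $\epsilon M\le\ln2$. Indeed, $E(t)\ge0$ for $t\ge M$. For $t<M$, either no term is truncated and $g(t)=e^{\epsilon t}h(t)$, or else $e^{-\epsilon t}g(t)\ge-M+2Me^{-\epsilon M}\ge0$.

Along a further subsequence, $c\to\bar c$ and $P_k\to\bar P_k$. Then $g$ converges pointwise to
$$f(t)=t-\bar c+\sum_k\bar P_k(t)\ge0.$$
The zero set $Z$ of $f$ lies in $[0,M)$. On $Z$ we have $\bar P_k\le\bar c<2M$, so eventually $P_k=P_k^\circ$ there. Thus, on $Z$, the function $t$ is the limit of $c-\sum_kP_k^\circ(t)$. Finite-dimensional spaces are closed, so Lemma 7 applies and gives $|Z|\le16^\nu$.

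We also need the second derivative of $\mu$. Define the vector $\zeta(t)$ by $\zeta_0=\epsilon\mu$ and $\zeta_k=\alpha_k\epsilon_ke^{\lambda_kt}$. Then
$$\mu'=\mathbf 1^T\zeta,\qquad\zeta_0'=\epsilon\mathbf 1^T\zeta,\qquad\zeta_k'=\lambda_k\zeta_k .$$
Thus $\zeta'=G_0\zeta$ for a matrix $G_0\ge0$ of size $K+1$, and
$$\mu''(t)=\mathbf 1^Te^{G_0t}\zeta'(0). \tag{10}$$
The entries of $\zeta'(0)$ are $\epsilon(1-\epsilon c)$ and $\lambda_k\alpha_k\epsilon_k$. They are eventually non-negative, and both $G_0$ and $\zeta'(0)$ tend to zero.

*Step 3: separating the zeros.* Let $q$ be the least positive integer modulo which the elements of $Z$ are distinct. Every smaller positive integer divides a difference of two distinct elements of $Z$. The inequality $\operatorname{lcm}(1,\dots,j)\ge2^{j-1}$ [14] therefore gives
$$q\le2+\binom{|Z|}2\log_2M\le256^\nu\log_2M. \tag{11}$$

For $k\in J$, put $\delta_k(t)=(e^{\lambda_kt}-1)P_k(t)$. Let $\tilde\delta_k$ be the sequence of period $q$ that agrees with $\delta_k$ on $Z$ and vanishes on the other residue classes. Both sequences tend to zero pointwise. Define
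$$g_0=\frac{\mu+\sum_{k=1}^KP_k+\sum_{k\in J}\tilde\delta_k}{|J|+1},\qquad g_k=g_0+\delta_k-\tilde\delta_k\quad(k\in J).$$
Since $\lambda_k=0$ for $k\notin J$, we have $g=g_0+\sum_{k\in J}g_k$. Each piece converges pointwise to $f/(|J|+1)$. On $Z$, each piece equals $g/(|J|+1)$ and is therefore non-negative.

*Step 4: realizing the pieces.* Set $m_0=1$, $\lambda_0=0$ and $P_0=0$. Fix $k\in J\cup\{0\}$, put $d=qm_k$, and consider the sequence $\tau\mapsto g_k(t_0+d\tau)$ for $0\le t_0<d$.

Along this progression, $P_k$ and all the $\tilde\delta_j$ are constant. Each $P_j$ has period $m_j$ in $\tau$, and $m_j$ divides $a$ or $b$. The sequence is therefore an element of $\mathcal L$ plus
$$\frac{\mu(t_0+d\tau)}{|J|+1}+P_k(t_0)e^{\lambda_k(t_0+d\tau)}.$$
By (10), the second derivative of this function has the form required in Lemma 6, with
$$G=d\operatorname{diag}(G_0,\lambda_k).$$
This matrix has size $K+2$ and does not depend on $t_0$.

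The limit $f(t_0+d\tau)/(|J|+1)$ lies in $\mathcal L$ and has positive slope. By the choice of $q$, it has at most one zero. Let $T<M$ be that zero, or let $T=0$ if there is none. In both cases the sequence is eventually non-negative at $T$.

Lemma 6 now places all $d$ subsequences in the same cone $\mathcal K_{a,b}(\phi^G,\psi)$, eventually. By Lemma 2(c) and (a), the piece $g_k$ has a positive realization of dimension
$$qm_k\Big(\big((K+2)^2+1\big)a+4b\Big).$$
Adding the pieces and the $\Sigma\le a+b$ states from Step 2, we eventually have
$$N^\star(H)\le\big((K+2)^2+2\big)\,q\,\Lambda\,(a+b).$$
Since $(K+2)^2+2\le11^\nu$ and $11\cdot256<2^{12}$, inequality (11) shows that this is within the upper bound in (8). This contradicts the choice of the sequence. ∎

Choosing a balanced splitting gives the square-root law.

**Corollary 1.** *Under the hypotheses of Theorem 2(c), as $M\to\infty$,*
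$$\sqrt M<N_{\rm wc}(D_r)\le m^{3/2}M^{1/2+o(1)}.$$
*If in addition $m=M^{o(1)}$, then $N_{\rm wc}(D_r)=N_{\rm Mar}(D_r)^{1/2+o(1)}$.*

*Proof.* Let $a$ be the first of the partial products $1,m_1,m_1m_2,\dots$ that is at least $\sqrt{M/m}$. Then $a$ and $b=M/a$ are both at most $\sqrt{mM}$. Since $\nu!\le M$, we have $2^{12\nu}=M^{o(1)}$. Finally, $\Lambda\le1+m\log_2M$. Substituting these estimates in (8) proves the claim. ∎

For example, let $m_1,\dots,m_K$ be the first $K$ primes. The system order is $2K$, and $\ln M\sim K\ln K$. With all poles on the unit circle, $\Sigma=O(K^2\log K)$ states suffice. After any sufficiently small inward move of some poles other than $1$, the worst case jumps to $M^{1/2+o(1)}$ states. The Markov dimension is $M$ in both cases. This also shows that Theorem 1 needs a pole inside the circle.

## VI. Fifth-order systems

We now take $K=2$ and $m_1,m_2\ge3$, so that the system has order five. When one complex pair lies on the unit circle, the minimal dimension can be found exactly.

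**Theorem 3.** *Let Assumption 1 hold with $K=2$, $m_1,m_2\ge3$ and $r_1=1$, and let $H\in\mathcal X(D_r)$. Then $N^\star(H)\le m_1+m_2$ for every $r_2\in(0,1]$. If $r_2\ge r_0$, then*
$$N^\star(H)=m_1+m_2,\qquad N_{\rm Mar}(D_r)=m_1m_2.$$

*Proof.* The polynomial $D_r$ divides $(z^{m_1}-1)(z^{m_2}-r_2^{m_2})$, so Lemma 3 gives the upper bound. The remaining claims follow from Theorem 2(a). ∎

For $r_2\ge r_0$, the Markov realization is thus not minimal for any numerator, in contrast with the third-order case. Taking $m_2=m_1+1$ and $r_0\le r_2<1$ gives
$$N_{\rm wc}(D_r)=\sqrt{4N_{\rm Mar}(D_r)+1}.$$
Hence Theorem 1 is asymptotically sharp within a factor of two.

The exponent remains sharp when $1$ is the only dominant pole. Take primes $m_1<m_2<2m_1$ and $r_1=r_2\in[r_0,1)$. Then $\nu=2$ and $\Lambda=1$, and (8) gives
$$\sqrt M<N_{\rm wc}(D_r)=O\big(\sqrt M\log M\big).$$

As a last example, consider the response (2) with $K=2$ and $r_1=r_2=e^{-\epsilon}$. For small $\epsilon>0$, it vanishes at $T=m_1m_2-1$ and is positive elsewhere. With $s=t-T$, we have
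$$\frac{e^{\epsilon s}}{\epsilon}\,h(t)=\frac{2(e^{\epsilon s}-1)}{\epsilon}+\sum_{k=1}^2\frac{1-\operatorname{Re}\omega_k^s}{\epsilon}.$$
Replace the $k$-th summand by $2M[m_k\nmid s]$. For small $\epsilon$, this removes a non-negative sequence of period $m_k$, which lies in $\mathcal K_{m_1,m_2}(\phi^G,\psi)$ with $G=\epsilon$.

As $\epsilon\to0$, the remaining sequence tends to $2s+2M[m_1\nmid s]+2M[m_2\nmid s]$. This limit is positive for $s>-M$ except at $s=0$. Lemma 6 applies with $p=1$, so for all small $\epsilon$,
$$N^\star(H)\le2m_1+4m_2.$$
For $m_2=m_1+1$, this is $O(\sqrt T)$.

Nagy and Matolcsi [6] proved a lower bound of order $\sqrt T$ for responses whose last zero is at $T$. Czaja, Jaming and Matolcsi [7] raised it to a bound linear in $T$ at fixed order, for cone-generated realizations of systems with positive real poles. The example shows that the order $\sqrt T$ cannot be raised in general, even for fifth-order systems with a unique dominant pole.

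## VII. Conclusion

For pairwise coprime angle denominators and poles close to the unit circle, the product bound of [1] is exact among Markov realizations. When all positive realizations are allowed and some pole is inside the circle, the worst-case dimension exceeds the square root of the product. It equals that square root up to a factor $M^{o(1)}$ when the largest denominator is $M^{o(1)}$ (Corollary 1).

The threshold $r_0$ comes from a compactness argument, and we have no estimate for it. We do not know whether the upper bound holds for all pole magnitudes, or for denominators with common factors. A polynomial gap also remains when no balanced splitting exists. For three comparable denominators and equal magnitudes, (8) only places the worst case between $M^{1/2}$ and $M^{2/3+o(1)}$.
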